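# The log² n Threshold for Vanishing Weights in String-Averaging and for Growing Gaps in Products of Three or Four Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the dynamic string-averaging projection method, with strings of bounded length, in an infinite-dimensional Hilbert space. At time $n$, a constraint may receive a weight as small as $1/g(n)$, or may be skipped for $g(n)$ steps, where $g$ is nondecreasing. For three or four closed subspaces, all products of projections with such gaps converge strongly if and only if $\sum_n 1/(n\sqrt{g(n)})=\infty$. The same series decides the case of weights for any finite number $m\ge3$ of subspaces. In particular, a product of three orthogonal projections can diverge with gaps of length $(\log n)^{2+\varepsilon}$, but not with gaps of length $O(\log^2n)$. For closed convex sets with a common point, the distances to the sets tend to zero if $g(n)=O((\log n)^p)$ with $p<2$. This holds for any finite number of sets in the case of weights and for at most four sets in the case of gaps, and it can fail for four subspaces when $p>2$. The positive results allow summable errors and therefore apply to superiorization.

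## 1. Introduction

The theory of projection methods goes back to von Neumann [1], who proved that alternating projections onto two closed subspaces of a Hilbert space converge in norm. Halperin [2] extended this to finitely many subspaces taken in cyclic order, and Sakai [3] to every order in which each subspace recurs with bounded gaps. For an arbitrary order, the iterates converge weakly [4]. Norm convergence can fail, as Paszkiewicz [5] showed for five subspaces and Kopecká and Müller [6] for three; see also [7]. These examples neglect some of the subspaces for very long periods.

Let $X$ be a real Hilbert space, and let $C_1,\dots,C_m\subset X$ be closed convex sets with metric projections $P_1,\dots,P_m$. Throughout the paper,

$$F=\bigcap_{i=1}^mC_i\neq\emptyset,\qquad \rho(x)=\max_{1\le i\le m}d(x,C_i).$$

The residual $\rho$ is convex and 1-Lipschitz.

A step of the string-averaging method [8] is a convex combination of products of the $P_i$. In the dynamic version [9], the products and their weights change with time. Its superiorized form, in which summable subgradient steps are inserted, was studied by Censor and Zaslavski [10]. Zaslavski [11] treated a class of nonexpansive mappings containing the projections. He showed that the residuals tend to zero under summable errors, and deduced an alternative between asymptotic optimality and strict Fejér monotonicity.

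The results of [11] assume that the weights stay above a fixed number and that every constraint is used in every window of a fixed length. In finite dimensions, much less is needed [12]. We ask how quickly these two assumptions may deteriorate for projections in a Hilbert space.

Some sufficient conditions are known. Melo, da Cruz Neto and de Brito [13] (see also [14]) obtained norm convergence for subspaces when disjoint complete sweeps of bounded length begin at times $r_k$ with $\sum 1/r_k=\infty$. For sweeps $g(n)$ steps apart, this amounts to $\sum1/(ng(n))=\infty$. A related theory exists for weak greedy algorithms, due to Jones [15], Livshitz and Temlyakov [16] and Temlyakov [17]. Borodin and Kopecká [18] extended it to remote projections onto convex sets. The examples showing sharpness in that theory use infinitely many sets. To our knowledge, no matching examples were known for a finite family.

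In this work, we show that for weights, for complete sweeps, and for gaps with three or four subspaces, the deciding series is

$$\sum_{n=1}^\infty\frac1{n\sqrt{g(n)}}.\tag{1}$$

Our main result is a divergent orbit of three orthogonal projections whenever (1) is finite. The proof of convergence when (1) is infinite adapts the argument of [15–18].

As in [5–7], our orbit follows an orthonormal sequence by means of many small turns. The difficulty is to make about $\sqrt N$ distinct turns, with total error $O(N^{-1/2})$, while each of the three subspaces is visited every $O(N)$ steps. We do this with two devices borrowed from electronics. Chains of switched capacitors let three projections select one of many linear constraints, and a binary digital-to-analog converter obtains $\sqrt N$ directions from $O(\log N)$ constraints.

## 2. The Dynamic String-Averaging Projection Method

A *string* is a vector $t=(t_1,\dots,t_r)$ with entries in $\{1,\dots,m\}$, and $P[t]=P_{t_r}\cdots P_{t_1}$. A *control* is a sequence of operators

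$$T_n=\sum_{t\in\Omega_n}w_n(t)P[t],\qquad n\ge1,$$

where $\Omega_n$ is a finite set of strings and the weights $w_n(t)$ are positive with sum 1. All strings have length at most $q$, where $q$ does not depend on $n$. Let $\omega_n(i)$ be the total weight of the strings in $\Omega_n$ which contain $i$. The control is *sequential* if $T_n=P_{i_n}$ for all $n$.

An *orbit* is a sequence with $x_n=T_nx_{n-1}$. An *inexact orbit* is a sequence with $\sum_n\|x_n-T_nx_{n-1}\|<\infty$.

Fix a nondecreasing function $g:\mathbb N\to[1,\infty)$. Each of the following conditions is required for all sufficiently large $n$.

**(W)** $\omega_n(i)\ge1/g(n)$ for every $i$.

**(G)** The control is sequential, and every index occurs in the steps $k$ with $n\le k\le n+g(n)$.

**(S)** The control is sequential, and these steps include $L$ consecutive ones in which every index occurs, where $L$ does not depend on $n$.

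We say that **(A)** holds if (W) holds, or (S) holds, or (G) holds with $m\le4$.

**Theorem 1.** *Assume that $X$ is infinite-dimensional and that the series (1) converges.*

*(a) There are three closed subspaces, a unit vector $x_0$, a control satisfying (S) with $L=3$, and a control satisfying (W) with $q=1$, such that each of the two orbits has a subsequence within distance $1/4$ of an orthonormal sequence. In particular, neither orbit converges in norm.*

*(b) There are four closed subspaces, a unit vector $x_0$, a control satisfying (G), and a control satisfying (W) with $q=2$, such that both orbits satisfy $\limsup_n\rho(x_n)\ge3/4$.*

**Theorem 2.** *Assume that the sets $C_i$ are symmetric about a common point. Assume also that either (A) holds and (1) diverges, or (G) holds and $\sum1/(ng(n))=\infty$. Then every inexact orbit converges in norm to a point of $F$.*

The next theorem requires no symmetry.

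**Theorem 3.** *Let $g(n)=O((\log n)^p)$. Assume that either (A) holds and $p<2$, or (G) holds and $p<1$. Then every inexact orbit satisfies $\rho(x_n)\to0$ and converges weakly to a point of $F$.*

**Corollary 1.** *Let $X$ be infinite-dimensional. Fix one of the following: (W) with $m\ge3$, (S) with $m\ge3$, or (G) with $m\in\{3,4\}$. Then all orbits, for all families of $m$ closed subspaces and all controls satisfying that condition, converge in norm if and only if (1) diverges.*

**Proof.** Sufficiency follows from Theorem 2. For necessity, apply Theorem 1(a) to $\max\{1,g/(2m)\}$ and put $C_4=\dots=C_m=C_3$. In the sequential control, replace each index 3 by $3,\dots,m$. In the other control, divide its weight equally among these indices. ∎

**Example 1.** For three or four subspaces, gaps of length $(\log n\,\log\log n)^2$ guarantee norm convergence. Gaps of length $(\log n)^2(\log\log n)^{2+\varepsilon}$ do not, for any $\varepsilon>0$.

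## 3. Superiorization

Let $f:X\to\mathbb R$ be convex and $K$-Lipschitz, with $f_*=\inf_Ff>-\infty$. Let $a_n>0$ be summable, and consider

$$x_n=T_n(x_{n-1}-a_nl_n),\qquad l_n\in\partial f(x_{n-1}).\tag{2}$$

In this setting, the alternative of [10,11] extends to our controls.

**Corollary 2.** *Under the assumptions of Theorem 2 or Theorem 3, the sequence (2) satisfies the conclusions of that theorem. Moreover, either $\liminf_nf(x_n)\le f_*$, or there are $\delta>0$ and $n_0$ such that*

$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2-\delta a_n$$

*for all $n\ge n_0$ and all $z\in F$ with $f(z)\le f_*+\delta$.*

**Proof.** The sequence is an inexact orbit, since $\|x_n-T_nx_{n-1}\|\le Ka_n$. If $\liminf f(x_n)>f_*+2\delta$, then, as in [11], the subgradient inequality gives

$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2-2\delta a_n+K^2a_n^2$$

for large $n$. It remains to note that $a_n\to0$. ∎

The failures in Theorem 1 persist for (2) whenever $K\sum a_n\le1/4$, because the sequence (2) then stays within $1/4$ of the unperturbed orbit.

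## 4. Auxiliary Results for Theorem 1

In Sections 4 and 5, $c$ and $C$ denote positive absolute constants. A *step* is a probability vector $w$ on $\{1,2,3\}$. A *word* is a finite list of steps, read from left to right.

Let $N\ge4$ be a power of two. For $\{i,i',i''\}=\{1,2,3\}$, the *block* $R_i$ is a word of length $N$ of one of two kinds.

- A sequential block consists of the single indices $i,i'',i',i'',\dots,i',i''$.
- In a simultaneous block, every step gives weight $1/N$ to $i$ and equal weights to $i'$ and $i''$.

Fix either kind. We use only the following two properties.

**(R1)** In $R_i$, the index $i$ has total weight 1, and the other indices have total weight at least 1.

**(R2)** $R_i$ contains at least $N/4$ disjoint *good pairs*. These are pairs of consecutive steps in which each of $i',i''$ receives weight at least $1/3$ at least once.

For powers of two $N\le\alpha\le\beta$, define the *cycle*

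$$Z(\alpha,\beta)=\big(R_1^{\alpha/N}R_2^{\alpha/N}\big)^{\beta/\alpha}R_3^{2\beta/N}.$$

It has length $4\beta$.

The *chain* with parameters $(\alpha,\beta)$ is $\mathbb R^5$ with the norm

$$\|V\|^2=\sum_{k=1}^5c_kV_k^2,\qquad(c_1,\dots,c_5)=(1,\alpha,1,\beta,1).$$

Put $V_0=1$ and $V_6=0$. For $k=1,\dots,6$, *link* $k$ is the equation $V_{k-1}=V_k$. The six links carry, in order, the labels

$$2,\ 3,\ 1,\ 3,\ 1,\ 2.$$

A step $w$ acts as the $w$-average of the projections onto the three affine subspaces given by the links with labels 1, 2 and 3.

Set $d_k=V_{k-1}-V_k$ and $h_k=(1/c_{k-1}+1/c_k)^{-1}\in[1/2,1]$, where $1/c_0=1/c_6=0$. Let $w_k$ be the weight of the label of link $k$. Links with the same label share no coordinate, so the step $V\mapsto V^+$ is given by

$$c_k(V_k^+-V_k)=\varphi_k-\varphi_{k+1},\qquad\varphi_k=w_kh_kd_k.\tag{3}$$

Each projection replaces coordinates by weighted averages or by boundary values. Hence every step preserves $[0,1]^5$, and every word has a fixed point in this cube. Choose one, and consider the resulting periodic orbit. Its *conductance* $G$ is the sum of $\varphi_1$ over one period.

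The following lemma says that a chain conducts under its own cycle, and hardly conducts under suitably separated cycles.

**Lemma 1.** *Let a word of length $\Lambda$ be a concatenation of segments, each of which is a power of some cycle $Z(\alpha',\beta')$. For the chain $(\alpha,\beta)$, the following hold.*

*(i) $c/\Lambda\le G\le\Lambda$.*

*(ii) If a segment of length $\Lambda'$ is a power of $Z(\alpha,\beta)$, then $G\ge c\Lambda'$.*

*(iii) If every segment has length at least $N\beta$ and satisfies*

$$\alpha'\ge N\alpha\quad\text{or}\quad\beta'\ge N\beta,\tag{4}$$

*then $G\le8\Lambda/N$.*

**Proof.** Convexity of the squared norm gives $\|V^+-V\|^2\le\sum_k\varphi_kd_k$. By (3) and summation by parts,

$$\|V^+\|^2-\|V\|^2\le2\varphi_1-\sum_k\varphi_kd_k.$$

Let $\Phi_n=\sum_kw_k|d_k|$ at step $n$. Summing over the period, and using $h_k\ge1/2$ and $\sum_kw_k=2$, we get

$$G\ge\frac18\sum_n\Phi_n^2.\tag{5}$$

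By (3), step $n$ changes $V_k$ by at most $\Phi_n/c_k$, and each $d_k$ by at most $2\Phi_n$.

(i) The upper bound follows from $|\varphi_1|\le1$. Put $\Phi=\sum_n\Phi_n$. By (R1), each $|d_k|$ is at most $\Phi$ at some time, and hence at most $3\Phi$ at all times. Since $\sum_kd_k=1$, we have $\Phi\ge1/18$. Now apply (5) and the Cauchy–Schwarz inequality.

(ii) Links $2i-1$ and $2i$ carry the two labels other than $i$. Therefore, just before a good pair $(n,n+1)$ in $R_i$,

$$|V_{2i-2}-V_{2i}|\le6(\Phi_n+\Phi_{n+1}).\tag{6}$$

Consider one copy of $Z(\alpha,\beta)$, and write the sum of $\Phi_n$ over it as $\beta\eta$. During this cycle, $V_4$ varies by at most $\eta$.

On one of its factors $R_1^{\alpha/N}R_2^{\alpha/N}$, the sum of $\Phi_n$ is at most $\alpha\eta$. During this factor, $V_2$ varies by at most $\eta$. By (R2) and (6), the factor contains a time with $|V_0-V_2|\le24\eta$ and a time with $|V_2-V_4|\le24\eta$. In the same way, the last part of the cycle contains a time with $|V_4-V_6|\le12\eta$.

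Adding these estimates gives $1\le62\eta$. Thus each cycle contributes at least $\beta\eta^2/4\ge c\beta$ to $\sum\Phi_n^2$, and (5) gives the claim.

(iii) For each step $n$, we choose a link $k(n)$. In a segment with $\alpha'\ge N\alpha$, choose links $3,1,2$ during $R_1,R_2,R_3$, respectively. In every other segment, choose links $5,6,4$. The link chosen during $R_i$ has label $i$, so (R1) gives

$$\sum_n|\varphi_{k(n)}(n)|\le\Lambda/N.$$

Let $S_k(n)=\sum_{1\le r<k}c_rV_r$ before step $n$. By (3), $\varphi_1(n)=\varphi_k(n)+S_k(n+1)-S_k(n)$. Periodicity yields

$$G=\sum_n\varphi_{k(n)}(n)+\sum_n\big(S_{k(n-1)}(n)-S_{k(n)}(n)\big).$$

A change of link contributes at most the sum of the $c_r$ between the two links.

Inside a segment of length $\Lambda'$ of the first type, there are at most $\Lambda'/\alpha'$ changes, each costing at most $2\alpha$. Inside a segment of the second type, there are at most $\Lambda'/N$ changes between links 5 and 6, each costing at most 1. There are also at most $\Lambda'/(2\beta')$ changes involving link 4, each costing at most $2\beta$. By (4), either total is at most $2\Lambda'/N$.

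Finally, the change at the end of a segment costs at most $5\beta\le5\Lambda'/N$. Summing proves (iii). ∎

The next lemma is a version of the classical rotation by many nearly parallel projections.

**Lemma 2.** *Let $Q_1,\dots,Q_\kappa$ be symmetric operators on $\mathbb R^2$ with $0\le Q_k\le I$, and let $M$ be a positive integer. Let $\xi_0,\dots,\xi_{\kappa+1}$ be unit vectors with consecutive distances at most $C/\kappa$. Assume that*

$$M\|Q_k\|\ge c,\qquad M\langle Q_k\xi_k,\xi_k\rangle\le C/\kappa^2\qquad(1\le k\le\kappa).$$

*Then $\|(I-Q_\kappa)^M\cdots(I-Q_1)^M\xi_0-\xi_{\kappa+1}\|=O(1/\kappa)$, with a constant depending only on $c$ and $C$.*

**Proof.** Let $\zeta_k$ be a unit eigenvector for the smaller eigenvalue of $Q_k$, with $\langle\zeta_k,\xi_k\rangle\ge0$, and let $\zeta_0=\xi_0$. The assumptions give $\|\zeta_k-\xi_k\|=O(1/\kappa)$. They also show that $(I-Q_k)^M$ multiplies $\zeta_k$ by $1-O(\kappa^{-2})$, and its orthogonal complement by a factor at most $e^{-c}$.

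Write the vector obtained after $k$ factors as $s_k\zeta_k+z_k$, with $z_k\perp\zeta_k$ and $|s_k|\le1$. Then

$$\|z_k\|\le e^{-c}\big(\|z_{k-1}\|+O(1/\kappa)\big),$$

so $\|z_k\|=O(1/\kappa)$. Consequently,

$$\langle z_{k-1},\zeta_k\rangle=\langle z_{k-1},\zeta_k-\zeta_{k-1}\rangle=O(\kappa^{-2}).$$

Since $\langle\zeta_{k-1},\zeta_k\rangle=1-O(\kappa^{-2})$, we get $s_k-s_{k-1}=O(\kappa^{-2})$. Hence $s_\kappa=1-O(1/\kappa)$, and the result follows. ∎

## 5. Construction of the Subspaces

Assume that (1) converges. Equivalently, $\sum_jg(2^j)^{-1/2}<\infty$. For all large $j$, there are numbers $\kappa_j=2^{B_j}$, with integers $B_j\ge1$, such that

$$10\kappa_j^2\le g(2^j),\qquad\kappa_j\le j^2,\qquad\kappa_j\le\kappa_{j+1}\le2\kappa_j,\qquad\sum_j1/\kappa_j<\infty.\tag{7}$$

Indeed, let $\kappa_j^*$ be the largest power of two satisfying the first two inequalities. Start from $\kappa_j=\kappa_j^*$ at some large index, and set $\kappa_{j+1}=\min\{2\kappa_j,\kappa_{j+1}^*\}$. Summability follows from $1/\kappa_{j+1}\le1/(2\kappa_j)+1/\kappa_{j+1}^*$. Put

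$$N_j=\kappa_j^2,\qquad\varepsilon_j^2=\kappa_j2^{-j},\qquad\delta_j=2^{-j/6}.$$

Call a countable tree *admissible* if its degrees are at most 3, each edge has an integer *level* at least $j_0$, and the levels of adjacent edges differ by at most 1.

**Proposition 1.** *There is an absolute constant $C_0$ such that the following holds if $j_0$ is sufficiently large. For every admissible tree, there are a separable Hilbert space $H$, closed subspaces $C_1,C_2,C_3$, and orthonormal vectors $e_v\in C_1$ indexed by the vertices, with the following property.*

*Let $\gamma$ be an edge of level $j$ with ends $v,v'$, in either order. For either kind of block, there is a word of length $2^j$ made of blocks of length $N_j$, with operators $T_n=\sum_iw_n(i)P_i$, and there are points $z_0=e_v,z_1,\dots,z_{2^j}=e_{v'}$, such that*

$$\sum_{n=1}^{2^j}\|z_n-T_nz_{n-1}\|\le C_0/\kappa_j.\tag{8}$$

*Moreover, $z_n\perp e_{v''}$ unless $v''$ is an end of $\gamma$ or of an edge adjacent to $\gamma$.*

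**Proof.** All estimates written with $o(1)$ or $o(j)$ are uniform over trees, edges and words.

*Step 1: the subspaces.* Colour the edges with $\chi\in\{1,2,3\}$ so that adjacent edges have different colours. To an edge $\gamma$ of level $j$, attach $2B_j+1$ chains, named $(\gamma,0)$ and $(\gamma,b,\pm)$ for $1\le b\le B_j$. Number them by $l=0,\dots,2B_j$. With $\lambda=\lfloor j^{1/4}\rfloor$, give chain number $l$ the parameters

$$\alpha=2^{2\chi\lambda^2+l\lambda},\qquad\beta=2^{(16-2\chi)\lambda^2-l\lambda}.$$

Since $B_j=O(\log j)$,

$$\log_2\alpha=(2\chi+o(1))\sqrt j,\qquad\log_2\beta=(16-2\chi+o(1))\sqrt j.\tag{9}$$

For large $j_0$, all chains of $\gamma$ and of adjacent edges satisfy $N_j\le\alpha\le\beta$. Furthermore, (4) holds with $N=N_j$ whenever $(\alpha',\beta')$ belongs to a chain of $\gamma$ and $(\alpha,\beta)$ belongs to a different chain of $\gamma$ or of an adjacent edge. Within $\gamma$, this follows from $2^\lambda\ge N_j$. For adjacent edges, it follows from (9).

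Let $Y$ have an orthonormal basis consisting of the vectors $e_v$ and further vectors $f_{\gamma,b}$. Fix an orientation $(v,v')$ of each edge, and define

$$\ell_{\gamma,0}=\varepsilon_j\Big(e_{v'}-e_v-\delta_j^{-1}\sum_{b=1}^{B_j}2^{-b}f_{\gamma,b}\Big),$$

$$\ell_{\gamma,b,\pm}=\varepsilon_j2^{-b/2}\big(\delta_j^{-1}f_{\gamma,b}\mp(e_v+e_{v'})\big).$$

These vectors have norm at most $C\varepsilon_j/\delta_j$.

Let $H$ be the Hilbert direct sum of $Y$ and all the chains $\sigma$. For a point $(y,(V^\sigma))\in H$, use the boundary values

$$V_0^\sigma=\langle\ell_\sigma,y\rangle,\qquad V_6^\sigma=0.$$

Let $C_i$ be the closed subspace defined by all links with label $i$ in all chains. Only $C_2$ involves $y$, so $Y\subset C_1\cap C_3$.

*Step 2: the words.* Fix an edge $\gamma=(v,v')$ of level $j$, and drop the subscript $j$. Let $\mathcal N$ consist of $\gamma$ and its adjacent edges, and let $U=\operatorname{span}\{e_v,e_{v'}\}$. Set

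$$\Lambda=2^{20\lambda^2}=2^{o(j)},\qquad M=\frac1{\varepsilon^2\Lambda}=\frac{2^j}{\kappa\Lambda}.$$

The number $M$ is an integer for large $j$.

For $s\in\{-1,1\}^B$, define a word $W_s$ of length $\Lambda$ as follows. For each $b$, repeat the cycle of the chain $(\gamma,b,s_b)$ for $2^{-\lceil b/2\rceil-2}\Lambda$ steps. At least $\Lambda/2$ steps remain; fill them with the cycle of $(\gamma,0)$. All segment lengths are multiples of $2^{-B-2}\Lambda$. By (9), this power of two exceeds $4N\beta$ for every chain of $\mathcal N$. Thus $W_s$ is well defined.

Let $G_\sigma$ be the conductance of the chain $\sigma$ under $W_s$. By Lemma 1, all chains of $\mathcal N$ satisfy $c/\Lambda\le G_\sigma\le\Lambda$, and

$$G_{\gamma,0}\ge c\Lambda,\qquad G_{\gamma,b,s_b}\ge c2^{-b/2}\Lambda,\qquad G_\sigma\le8\Lambda/N\ \text{ for the remaining chains of }\mathcal N.\tag{10}$$

*Step 3: the effective operators.* For $\gamma'\in\mathcal N$, define a positive semidefinite symmetric operator $Q_{\gamma'}$ on the span of the vertex vectors by

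$$\langle Q_{\gamma'}u,u\rangle=\min_{f\in\operatorname{span}\{f_{\gamma',b}\}_b}\ \sum_{\sigma\text{ of }\gamma'}G_\sigma\langle\ell_\sigma,u+f\rangle^2.\tag{11}$$

The minimizer $f_{\gamma'}(u)$ is unique and linear in $u$. Taking $f=0$, and using (7) and (10), we get

$$\|Q_{\gamma'}\|\le\frac C{MN}\qquad(\gamma'\ne\gamma).\tag{12}$$

Put $\tau=\sum_bs_b2^{-b}$ and $\nu_\tau=(1-\tau)e_{v'}-(1+\tau)e_v$. We claim that, for $u\in U$,

$$c\langle\nu_\tau,u\rangle^2\le M\langle Q_\gamma u,u\rangle\le\langle\nu_\tau,u\rangle^2+\frac CN\|u\|^2.\tag{13}$$

The definitions give the identity

$$\ell_{\gamma,0}+\sum_b2^{-b/2}\ell_{\gamma,b,s_b}=\varepsilon\nu_\tau.$$

The lower bound follows from it by the Cauchy–Schwarz inequality, because (10) implies $G_{\gamma,0}^{-1}+\sum_b2^{-b}G_{\gamma,b,s_b}^{-1}\le C/\Lambda$.

For the upper bound, take $f=\delta\langle u,e_v+e_{v'}\rangle\sum_bs_bf_{\gamma,b}$ in (11). The terms $(\gamma,b,s_b)$ vanish, and the term $(\gamma,0)$ is at most $\Lambda\varepsilon^2\langle\nu_\tau,u\rangle^2$. The term $(\gamma,b,-s_b)$ is at most $C2^{-b}\Lambda\varepsilon^2\|u\|^2/N$. This proves (13). Note that $Q_\gamma$ maps $U$ into itself, and that $\|Q_\gamma\|\le C/M\le1$.

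*Step 4: one period.* Let $u\in U$ with $\|u\|\le1$. Put

$$\bar y=u+\sum_{\gamma'\in\mathcal N}f_{\gamma'}(u),\qquad r_\sigma=\langle\ell_\sigma,\bar y\rangle.$$

For chains outside $\mathcal N$, we have $r_\sigma=0$. Stationarity in (11) gives

$$\sum_\sigma G_\sigma r_\sigma\ell_\sigma=\sum_{\gamma'\in\mathcal N}Q_{\gamma'}u.\tag{14}$$

By (12), (13) and $G_\sigma\ge c/\Lambda$, we have $\sum r_\sigma^2\le C\Lambda^2\varepsilon^2$. The formula for $\ell_{\gamma',b,+}$ then shows that $\|\bar y-u\|\le2^{o(j)}\delta$.

Let $\bar V^\sigma(n)$, $0\le n\le\Lambda$, be the periodic orbit which defines $G_\sigma$. Let $G_\sigma(n)$ be the sum of its $\varphi_1$ over the first $n$ steps. Define

$$z(n)=\Big(\bar y-\sum_\sigma G_\sigma(n)r_\sigma\ell_\sigma,\ \big(r_\sigma\bar V^\sigma(n)\big)_\sigma\Big),$$

where the components in chains outside $\mathcal N$ are zero. The map $\Gamma_su=z(0)$ is linear. The preceding bounds, together with (9) and $\varepsilon\le\delta$, give

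$$\|\Gamma_su-u\|\le2^{-j/6+o(j)}\|u\|.\tag{15}$$

We now compare $z(n+1)$ with the true image of $z(n)=(y,(V^\sigma))$. The projections $P_1$ and $P_3$ fix $y$ and act on each chain exactly as in Section 4. To treat $P_2$, obtain $z'$ from $z(n)$ by replacing $V_1^\sigma$ with $r_\sigma$, $V_5^\sigma$ with 0, and $y$ with

$$y'=y-\sum_\sigma(r_\sigma-V_1^\sigma)\ell_\sigma.$$

If $w$ is the next step, then by (3),

$$z(n+1)=w(1)P_1z(n)+w(2)z'+w(3)P_3z(n).$$

Since $c_1=c_5=1$, the vector $z(n)-z'$ is a combination of the normals to the equations defining $C_2$. Thus $P_2z(n)=P_2z'$. The error of the step is therefore at most

$$d(z',C_2)\le\Big(\sum_\sigma\langle\ell_\sigma,y'-\bar y\rangle^2\Big)^{1/2}\le2^{o(j)}\frac{\varepsilon^3}{\delta^2}=2^{-7j/6+o(j)}.\tag{16}$$

The first inequality is obtained by resetting each $V_1^\sigma$ to $\langle\ell_\sigma,y'\rangle$. For the second, $|G_\sigma(n)|\le\Lambda$ gives $\|y'-\bar y\|\le2^{o(j)}\varepsilon^2/\delta$, and only the $O(\log j)$ chains of edges meeting an edge of $\mathcal N$ contribute.

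By periodicity and (14), $z(\Lambda)=\Gamma_su-\sum_{\gamma'}Q_{\gamma'}u$. Hence (12) and (15) imply

$$\|z(\Lambda)-\Gamma_s(I-Q_\gamma)u\|\le\frac CM\Big(\frac1N+2^{-j/6+o(j)}\Big).\tag{17}$$

*Step 5: the whole word.* As $s$ varies, $\tau$ takes the $\kappa$ values $-1+(2k-1)/\kappa$, $1\le k\le\kappa$. Concatenate the words $W_s^M$ in increasing order of $\tau$. The total length is $\kappa M\Lambda=2^j$.

Start with $u=e_v$. During each period, use the points of Step 4, and then replace $u$ by $(I-Q_\gamma)u$. The unit vector proportional to $(1-\tau)e_v+(1+\tau)e_{v'}$ is orthogonal to $\nu_\tau$. It depends on $\tau$ in a Lipschitz way and runs from $e_v$ to $e_{v'}$. By (13), $N=\kappa^2$ and Lemma 2, the final value of $u$ is within $C/\kappa$ of $e_{v'}$.

Join the pieces by replacing the last point of each period with the first point of the next. Replace the two extreme points with $e_v$ and $e_{v'}$. There are $2^j$ errors of type (16), $\kappa M$ errors of type (17), and $2\kappa$ errors of type (15), the last arising at the two ends and at changes of $s$. Together with the error from Lemma 2, their sum is at most

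$$\frac C\kappa+2^{-j/6+o(j)}\le\frac{C_0}\kappa,$$

because $\kappa\le j^2$. This is (8).

For the opposite direction, take $\tau$ in decreasing order. The orthogonality assertion follows from the definition of $z(n)$. ∎

## 6. Proof of Theorem 1

We identify the space $H$ of Proposition 1 with a closed subspace of $X$. The word which the proposition provides for an edge will be called a *move*. Increase $j_0$ so that $C_0\sum_{j\ge j_0}1/\kappa_j\le1/8$.

(a) Take the ray with vertices $j\ge j_0$, in which the edge $(j,j+1)$ has level $j$. Start at $x_0=e_{j_0}$ and apply $P_1$, which fixes this vector, $2^{j_0}$ times. Then perform the moves along the ray. The move of level $j$ occupies the steps $2^j<n\le2^{j+1}$. Since all the operators are nonexpansive, (8) gives

$$\|x_{2^j}-e_j\|\le1/8\qquad(j\ge j_0).$$

During the move of level $j$, we have $g(n)\ge10N_j$. A sequential block has length $N_j$ and begins with three distinct indices, so (S) holds with $L=3$. In a simultaneous block, all weights are at least $1/N_j$, so (W) holds.

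(b) For $k\ge1$, first choose $j_k\ge j_0$, and then a strictly increasing sequence $J_k\ge j_k+2$, such that

$$2C_0\sum_{j\ge j_k}\frac1{\kappa_j}\le2^{-k-4},\qquad g(2^{J_k})\ge2^{j_k+k+7}.\tag{18}$$

At the vertex $J_k$ of the ray, attach a path whose successive edges have levels $J_k,J_k-1,\dots,j_k$. Let $v_k$ be its free end. The resulting tree is admissible. Take $C_1,C_2,C_3$ from Proposition 1, and set

$$C_4=\{e_{v_k}:k\ge1\}^\perp.$$

Proceed along the ray as in (a), but on reaching $J_k$, travel to $v_k$ and back. Every move of level $j$ takes place after step $2^j$, and the $k$th detour takes place after step $2^{J_k}$.

Call the four consecutive moves along the last two edges of this detour *exceptional*. They take $6\cdot2^{j_k}$ steps. In every other move, all the points $z_n$ lie in $C_4$. We may therefore apply $P_4$ after each of its steps without increasing the errors in (8).

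With sequential blocks, count these applications as separate steps, and omit $P_4$ during the exceptional moves. By (7), the indices $1,2,3$ still meet the requirement in (G). By (18), so does the index 4.

With simultaneous blocks, replace each operator $T$ of a nonexceptional move by $P_4T$. In the exceptional moves of the $k$th detour, use

$$(1-\Delta_k)T+\Delta_kP_4T,\qquad\Delta_k=1/g(2^{J_k}).$$

By linearity, this is a control with $q=2$, and it satisfies (W). The orbit stays in the unit ball, so each exceptional step adds an error of at most $\Delta_k$. The total for the detour is at most $6\cdot2^{j_k}\Delta_k\le2^{-k-4}$.

In both cases, the accumulated error is at most $1/8+1/16+1/16=1/4$. On arrival at $v_k$, we thus have $\|x_n-e_{v_k}\|\le1/4$, and hence $d(x_n,C_4)\ge3/4$. ∎

## 7. Auxiliary Results for Theorems 2 and 3

We return to general closed convex sets. Let $(x_n)$ be an orbit. For each string $t\in\Omega_n$, add the squared lengths of the individual projection steps made in computing $P[t]x_{n-1}$. Let $D_n^2$ be the $w_n$-average of these sums.

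For any $x,y\in X$, the variational inequality for $P_i$ gives

$$\|P_ix-y\|^2\le\|x-y\|^2-\|x-P_ix\|^2+2\|x-P_ix\|\,d(y,C_i).\tag{19}$$

Summing along the strings and averaging, we obtain

$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2-D_n^2+2\sqrt q\,D_n\rho(y).\tag{20}$$

A string containing $i$ passes through $C_i$, so

$$\omega_n(i)\,d(x_{n-1},C_i)^2\le qD_n^2.\tag{21}$$

If the sets are symmetric about 0, we can sum (20) with $y=-x_n$ and apply the parallelogram law. For $k<n$, this gives

$$\|x_k-x_n\|^2\le2\big(\|x_k\|^2-\|x_n\|^2\big)+2\sqrt q\,\rho(x_n)\sum_{r=k+1}^nD_r.\tag{22}$$

For a sequential control, call an interval of steps *complete* if every index occurs in it.

**Lemma 3.** *Let $\{k,\dots,k'\}$ be a minimal complete interval with at most $N$ steps, and put $D^2=\sum_{n=k}^{k'}D_n^2$. Then $\rho(x_{k-1})\le\sqrt N D$. If $m\le4$, then*

$$\rho(x_{k-1})\le(5+\log_2N)D.$$

*If $m\le4$ and the sets are symmetric about 0, then also*

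$$\rho(x_{k-1})^2\le25\big(\|x_{k-1}\|^2-\|x_{k'}\|^2\big).$$

**Proof.** We have $\rho(x_{k-1})\le\max_{k\le n\le k'}\|x_n-x_{k-1}\|$, which gives the first bound.

Let $m\le4$. By minimality, the first and last indices of the interval occur only once, so its interior uses at most two sets. The first two steps and the last step each have length at most $D$. After repeated projections are deleted, the remaining steps, if any, form an alternating sequence $y_0=x_{k+1},y_1,y_2,\dots$ between these two sets.

Put $d_r=\|y_r-y_{r-1}\|$. The point $y_r$ is within $d_r$ of both sets. Hence $d_{r+1}\le d_r$ and $rd_r^2\le D^2$. By (19) with $y=y_r$,

$$\|y_s-y_r\|^2\le(s-r)d_r^2\le D^2\qquad(r\le s\le2r).$$

Using $r=1,2,4,\dots$, we get $\|y_s-y_0\|\le(2+\log_2N)D$, which proves the second bound.

In the symmetric case, (22) for these two sets gives

$$\|y_0-y_s\|^2\le2\big(\|y_0\|^2-\|y_s\|^2\big)+2\sum_{r\le s}d_r^2\le4\big(\|y_0\|^2-\|y_s\|^2\big).$$

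The norms of the iterates are nonincreasing, and $D^2\le\|x_{k-1}\|^2-\|x_{k'}\|^2$. The third bound follows. ∎

The next lemma uses the moving reference point of Zamani and Glineur [19]. See [20,21] for related applications of that technique.

**Lemma 4.** *Let $a,b\ge1$. Assume that points $u_0,\dots,u_{K+1}$ and numbers $E_k\ge0$ satisfy, for $0\le k\le K$ and all $y\in X$,*

$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-E_k^2+2aE_k\rho(y),\qquad\rho(u_k)\le bE_k.$$

*Then $E_K\le\sqrt2\,d(u_0,F)(K+2)^{-1/(8ab)}$.*

**Proof.** Put $\theta=1/(8ab)$, $\mu_K=1$, and $\mu_{k-1}=\big(1-\theta/(K+1-k)\big)\mu_k$ for $0\le k\le K$. Then $\mu_{-1}\le(K+2)^{-\theta}$. Let $y_{-1}$ be the projection of $u_0$ onto $F$, and define

$$\mu_ky_k=\mu_{k-1}y_{k-1}+(\mu_k-\mu_{k-1})u_k.$$

Thus $\mu_k(u_k-y_k)=\mu_{k-1}(u_k-y_{k-1})$. With $h_k=\mu_kE_k$, convexity of $\rho$ gives

$$\mu_k\rho(y_k)\le b\theta\sum_{r=0}^k\frac{h_r}{K+1-r}.$$

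By the dual form of Hardy's inequality, the $\ell^2$ norm of the right-hand side, as a sequence in $k$, is at most $2b\theta\|h\|_2$.

Now take $y=y_k$ in the assumption, multiply by $\mu_k^2$, and sum. The squared distances telescope, leaving

$$(1-4ab\theta)\|h\|_2^2\le\mu_{-1}^2d(u_0,F)^2.$$

Since $h_K=E_K$, the lemma follows. ∎

## 8. Proofs of Theorems 2 and 3

After time $n_0$, an inexact orbit stays within $\sum_{n>n_0}\|x_n-T_nx_{n-1}\|$ of the exact orbit started from $x_{n_0}$ at that time. As in [11, Theorem 1], it therefore suffices to prove norm convergence to a point of $F$, or convergence of the residual, for exact orbits with an arbitrary starting time. We regard such an orbit as constant, with $D_n=0$, before it starts.

**Proof of Theorem 2.** Translate the centre of symmetry to 0. Put

$$A_s^2=\|x_{2^s}\|^2-\|x_{2^{s+1}}\|^2,\qquad g_s=g(2^{s+1}).$$

By (20), $\sum_{2^s<n\le2^{s+1}}D_n^2\le A_s^2$ and $(A_s)\in\ell^2$. Let $\theta_s=\sqrt{g_s}$ in the first case of the theorem and $\theta_s=g_s$ in the second. Then $\sum1/\theta_s=\infty$. The indices with $g_s>2^{s-1}$ contribute a finite amount to this sum, and we discard them.

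For every remaining large $s$, there is $n_s\in[2^s,2^{s+1}]$ with

$$\rho(x_{n_s})\le C\theta_s2^{-s/2}A_s,\tag{23}$$

where $C$ does not depend on $s$. Under (W), apply (21) to the smallest $D_n$ with $2^s<n\le2^{s+1}$. In the sequential cases, this range contains at least $2^s/(4g_s)$ disjoint minimal complete intervals, which under (S) can be chosen with at most $L$ steps. Apply Lemma 3 to the one on which the squared norm drops least.

By the Cauchy–Schwarz inequality,

$$1+\sum_{n\le2^{s+1}}D_n\le1+D_1+\sum_{r\le s}2^{r/2}A_r=:2^{s/2}A_s'.$$

Here $(A_s')\in\ell^2$, by Young's convolution inequality. Since $\sum A_sA_s'<\infty$ and $\sum1/\theta_s=\infty$, we have $\theta_sA_sA_s'\to0$ along a subsequence of the remaining indices. By (23), along that subsequence,

$$\rho(x_{n_s})\Big(1+\sum_{n\le n_s}D_n\Big)\to0.$$

For each $k$, (22) now gives

$$\limsup_s\|x_k-x_{n_s}\|^2\le2\big(\|x_k\|^2-\lim_n\|x_n\|^2\big).$$

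The right-hand side tends to 0 as $k\to\infty$, so $(x_n)$ is a Cauchy sequence. Its limit has residual 0 and hence belongs to $F$. ∎

**Proof of Theorem 3.** Fix a large $n$, and put $N=\lfloor g(2n)\rfloor+1$.

Under (W), apply Lemma 4 to consecutive iterates from $u_0=x_{\lceil n/2\rceil}$ to $u_{K+1}=x_{n+1}$. By (20) and (21), we may take $a=\sqrt q$ and $b=\sqrt{qN}$.

In the sequential cases, divide the steps after $\lceil n/2\rceil$ into consecutive intervals of length $N$, continuing up to time $2n$. In each, choose a minimal complete interval, with at most $L$ steps under (S). Cut the orbit just before each chosen interval. Let $u_k$ be the starting point of the $k$th piece, and let $E_k^2$ be the sum of the $D_r^2$ over that piece. The pieces have at most $2N$ steps. By (20) and Lemma 3, Lemma 4 applies with $a=\sqrt{2N}$ and

- $b=\sqrt L$ under (S);
- $b=5+\log_2N$ under (G) with $m\le4$;
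- $b=\sqrt N$ under (G) in general.

Let $K$ be the number of the piece containing step $n$.

In all cases, $K+2\ge n/(3N)$ and $\rho(x_n)\le(a+b)E_K$. The distance of the iterates from $F$ is bounded, so

$$\rho(x_n)\le C(a+b)(3N/n)^{1/(8ab)}.$$

The assumptions on $p$ give $ab=O((\log n)^r)$ for some $r<1$. Hence $\rho(x_n)\to0$.

Finally, for an inexact orbit, $\|x_n-z\|$ converges for every $z\in F$. Since $\rho$ is weakly lower semicontinuous, all weak cluster points lie in $F$. If $z$ and $z'$ are two of them, then $\langle x_n,z-z'\rangle$ converges, which forces $z=z'$. ∎

## 9. Conclusions

We determined how quickly the lower bound on the weights may vanish in the dynamic string-averaging projection method with strings of bounded length. For three or more subspaces, or sets with a common centre of symmetry, norm convergence is guaranteed exactly when the series (1) diverges. The same criterion governs the spacing of complete sweeps of bounded length, and unrestricted gaps for three or four sets.

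For general convex sets, 2 is the critical power of $\log n$ for convergence of the residuals to zero. We proved this for weights with at least four sets and for gaps with exactly four sets.

Two cases are not settled here. For unrestricted gaps and five or more sets, our results only place the critical power in $[1,2]$. For nonsymmetric sets, we do not know whether Theorem 3 holds under (A) at $p=2$.
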